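# The exact complexity of a long-step interior point framework over its function class

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case complexity of the long-step interior point framework of E.-Nagy and Varga over their class of direction functions. For $t\ge1$, a member $p$ of this class lies between $-c(t-1/t)$ and $-r(t-1/t)$. The known iteration bound is at least $4\kappa^2\sqrt nL$, where $\kappa=c/r$ and $L$ is the logarithm of the required gap reduction. We fix neighborhood and update parameters $\beta,\tau\le1/8$, compatible with the behavior of $p$ below $1$, and let $n$ be large. For $\kappa\ge4$ and $L\ge1$, we prove that the worst case over the class is $\Theta(\sqrt{\kappa n/(\beta\tau)}\,L)$ greedy iterations, with absolute constants. The same holds for the plane search over $[0,1]^2$ under the original parameter conditions. The lower bound uses a single smooth function and, for each $n$, one linear program with zero objective and one starting point that serve every accuracy. For the greedy rule, we also find the exact order when $\kappa$ is replaced by any continuous nondecreasing function $\omega(t)\ge4$. Neither of the two inequalities on $p$ can be relaxed by an unbounded nondecreasing factor without losing the $O(\sqrt nL)$ bound. Finally, the discontinuous function that needed the fewest iterations in the original tests can converge at the rate $1-\Theta(1/\sqrt n)$ on a problem whose feasible set is a segment.

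**Keywords.** Linear programming, Interior point methods, Algebraically equivalent transformation technique, Lower bounds

**JEL classification number.** C61

## 1. Introduction

Many search directions for interior point algorithms (IPAs) come from the algebraically equivalent transformation (AET) technique of Darvay [5]. Each of them is described by a scalar function $p$, which gives the right-hand side of the scaled Newton system. Classes of AET functions for short-step IPAs were studied by Haddou et al. [9] and by Illés et al. [10]. The first class for long-step IPAs is due to E.-Nagy and Varga [8], who built on the method of Ai and Zhang [1].

The class in [8] is defined by inequalities alone, with no continuity or monotonicity assumption. Its main requirement is
$$r(t-1/t)\le -p(t)\le c(t-1/t)\qquad(t\ge1).\tag{1.1}$$
Let $\kappa=c/r$ and $L=\log(\mathbf x_0^T\mathbf s_0/\varepsilon)$. Under conditions that include $\kappa\sqrt{\beta\tau}<1-\tau$, the proof of [8, Theorem 3.12] gives the iteration bound
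$$\frac{\kappa}{1-\tau-\kappa\sqrt{\beta\tau}}\sqrt{\frac n{\beta\tau}}\,L.\tag{1.2}$$
This is never less than $4\kappa^2\sqrt nL$. It is proved for a fixed step-length, and the plane search and greedy algorithms of [8] inherit it. We ask how far (1.2) can be improved for these two algorithms, and how far (1.1) can be relaxed.

The classical lower bounds do not answer these questions. Todd and Ye [12] showed that certain long-step IPAs can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [6] reached the order $\sqrt n$, up to logarithmic factors, for methods that follow the central path closely. Allamigeon et al. [2] obtained exponential bounds for problems with very large data. None of these results involves $p$.

This paper answers both questions for fixed $\beta,\tau\le1/8$ and large $n$, under the parameter conditions of Section 2.

- For $\kappa\ge4$, the worst case over the class has order $\sqrt{\kappa n/(\beta\tau)}\,L$. For the greedy rule, $\beta$ and $\tau$ need not decrease with $\kappa$, so $\kappa^2$ improves to $\sqrt\kappa$ and no further. The leading constant tends to $1/4$ in a limiting case.
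- If $\kappa$ is replaced by a continuous nondecreasing function $\omega\ge4$, the worst case for the greedy rule has order $(n/T_n)L$, where $T_n^2\omega(T_n)=n/\tau$.
- Relaxing either side of (1.1) by an unbounded nondecreasing factor admits a smooth AET function for which neither algorithm has an $O(\sqrt nL)$ bound.
- For even $n$, the order $\sqrt nL$ is attained at every accuracy by the discontinuous function $p_5$ of [8].

The lower bounds use specially chosen starting points in the neighborhood, as [8] allows. The examples have straight central paths, and their iterates are periodic up to scaling.

Periodic and chaotic behavior of primal-dual affine scaling was studied by Bruin et al. [3]. Prescribing a cycle and then interpolating a function through it is a known device from counterexamples for quasi-Newton methods; see Dai [4]. Our step-length estimate follows [1, 8], combined with the proof of the Kantorovich inequality by Diaz and Metcalf [7].

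Section 2 recalls the framework. Section 3 proves the upper bounds, and Section 4 the matching lower bound. Section 5 treats the limits of the class and the function $p_5$. Section 6 concludes the paper.

### 1.1. Notations

Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The Euclidean norm is $\|\cdot\|$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\beta$ and $\tau$ fixed.

## 2. The theoretical basis of the framework

Consider the linear programming (LP) pair
$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\},$$
where $A$ has $n$ columns and full row rank. We omit $\mathbf y$, since $\mathbf s$ determines it. Let $p:(\xi,\infty)\to\mathbb R$, where $0\le\xi<1$. At a strictly feasible point, put
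$$\mu=\mathbf x^T\mathbf s/n,\qquad \nu=\tau\mu,\qquad \mathbf v=\sqrt{\mathbf{xs}/\nu},\qquad \mathbf p=p(\mathbf v).$$
Thus $\|\mathbf v\|^2=n/\tau$. Let $\mathcal I_+=\{i:v_i<1\}$ and $\mathcal I_-=\{i:v_i\ge1\}$. The neighborhood $\mathcal W(\tau,\beta)$ consists of the strictly feasible points with $\mathbf v>\xi\mathbf e$ and $\|\mathbf p^+\|\le\beta$.

The two search directions are the unique solutions of
$$A\Delta\mathbf x_\pm=\mathbf 0,\qquad \Delta\mathbf s_\pm\in\operatorname{range}A^T,\qquad \mathbf s\Delta\mathbf x_\pm+\mathbf x\Delta\mathbf s_\pm=\nu\mathbf v\mathbf p^\pm.\tag{2.1}$$
A step $\alpha\in[0,1]^2$ leads to $\mathbf x(\alpha)=\mathbf x+\alpha_1\Delta\mathbf x_-+\alpha_2\Delta\mathbf x_+$, and likewise to $\mathbf s(\alpha)$. It is *admissible* if the new point lies in $\mathcal W(\tau,\beta)$. The algorithm starts in $\mathcal W(\tau,\beta)$ and stops when $\mathbf x^T\mathbf s\le\varepsilon$. There are two step rules.

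- The *plane search* [8, Algorithm 3.1] takes an admissible step with the smallest new gap. We search over $[0,1]^2$, the range used in the analysis of [8].
- The *greedy rule* [8, Algorithm 6.1] takes $\alpha_2=1$ and the largest admissible $\alpha_1$.

As in [8], we assume that these extrema are attained. In our examples this will be proved.

The function class of [8] is defined by the following conditions, where $0<r\le c$, $1\le\varrho<2$ and $\xi<\eta<1$:

- (P₁) $p(t)\ge1-t^2$ on $(\xi,1)$.
- (P₂) $p(t)\ge-c(t-1/t)$ for $t\ge1$.
- (P₃) $p(t)\le-r(t-1/t)$ for $t\ge1$.
- (P₄) $p(t)\le\varrho(1-t^2)$ on $(\eta,1)$.

**Throughout the paper, $0<\beta,\tau\le1/8$ and $\eta^2<1-\beta$.** Two more conditions are assumed only where stated:
$$(\mathrm C_2)\quad \kappa\sqrt{\beta\tau}<1-\tau,\qquad\qquad(\mathrm C_4)\quad \varrho(1+2\tau)<2.$$

**Remark 1.** Condition (C₂) is from [8]. The other parameter conditions there, (C₁) and (C₃), give (P₄) with $\eta^2=1-3\beta/2$ and
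$$\frac1\varrho=1-\sqrt{1-\beta}+\frac1{2(1-\sqrt{\beta\tau})}>\frac{1+\beta+\sqrt{\beta\tau}}2 .$$
Hence they imply our assumption on $\eta$, and they imply (C₄) whenever $\tau\le\beta$. All tests in [8] use $\beta=\tau\le1/8$.

An *envelope* is a continuous nondecreasing function $\omega:[1,\infty)\to[1,\infty)$. Let $\mathcal P(\omega)$ be the class obtained by replacing $c$ in (P₂) with $r\omega(t)$. The constant envelope gives the original class $\mathcal P(\kappa)$. For $n\ge\tau\omega(1)$, define
$$T_n^2\,\omega(T_n)=\frac n\tau,\qquad \kappa_n=\omega(T_n),\qquad R_n=\sqrt{\frac{\kappa_nn}{\beta\tau}}=\frac{n}{\tau\sqrt\beta\,T_n}.\tag{2.2}$$
Then $T_n\to\infty$, and so $\kappa_n=o(n)$.

We collect the standard facts about one step. Let $g_-=-\mathbf v^T\mathbf p^-$, $g_+=\mathbf v^T\mathbf p^+$ and $\mathbf q=\alpha_1\mathbf p^-+\alpha_2\mathbf p^+$. The vectors $\mathbf{dx}=\mathbf v(\mathbf x(\alpha)-\mathbf x)/\mathbf x$ and $\mathbf{ds}=\mathbf v(\mathbf s(\alpha)-\mathbf s)/\mathbf s$ are orthogonal, and their sum is $\mathbf q$. Since $4\,dx_ids_i\le q_i^2$, we have
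$$\mathbf u:=\frac{\mathbf x(\alpha)\mathbf s(\alpha)}\nu=\mathbf v^2+\mathbf{vq}+\mathbf{dx}\,\mathbf{ds},\qquad \|(\mathbf{dx}\,\mathbf{ds})^-\|_1\le\frac{\|\mathbf q\|^2}4,\tag{2.3}$$
$$\lambda(\alpha):=\frac{\mu(\alpha)}\mu=1-\frac\tau n(\alpha_1g_--\alpha_2g_+).\tag{2.4}$$
Put $\boldsymbol\delta=(\mathbf e-\mathbf v^2)^+$. In $\mathcal W(\tau,\beta)$, conditions (P₁) and (P₄) give
$$\|\boldsymbol\delta\|\le\beta,\qquad \mathbf v^2\ge(1-\beta)\mathbf e,\qquad \boldsymbol\delta\le\mathbf p^+\le\varrho\boldsymbol\delta,\qquad g_+\le\beta\sqrt n.\tag{2.5}$$

## 3. The upper bounds and their analysis

### 3.1. Analysis of one step

Let $p\in\mathcal P(\omega)$, and let the current point lie in $\mathcal W(\tau,\beta)$. The first lemma compares the progress made by the negative direction with its length.

**Lemma 3.1.** *Let $E=(1-\tau)n/\tau$. Then $g_-\ge rE$, and $g_-\ge\frac23T_n\|\mathbf p^-\|$ whenever $T_n$ is defined. If $\omega\equiv\kappa$, then*
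$$g_-\ge\frac{2\sqrt{\kappa E}}{\kappa+1}\|\mathbf p^-\|.$$

*Proof.* By (P₃), $g_-\ge r\sum_{\mathcal I_-}(v_i^2-1)\ge rE$.

The indices with $1\le v_i\le T_n$ contribute at most
$$r\kappa_ng_-\le\frac{\kappa_ng_-^2}E=\frac{g_-^2}{(1-\tau)T_n^2}$$
to $\|\mathbf p^-\|^2$. The indices with $v_i>T_n$ satisfy $\sum|p_i|\le g_-/T_n$, so they contribute at most $g_-^2/T_n^2$. Since $8/7+1<9/4$, the second claim follows.

Let $\omega\equiv\kappa$ and $i\in\mathcal I_-$. Expanding $(|p_i|-r(v_i-1/v_i))(cv_i-|p_i|)\ge0$ gives
$$p_i^2+rc(v_i^2-1)\le(c+r)v_i|p_i|.$$
Summing over $\mathcal I_-$, we obtain $(c+r)g_-\ge\|\mathbf p^-\|^2+rcE\ge2\sqrt{rcE}\,\|\mathbf p^-\|$. ∎

Let $\sigma_0=2\sqrt{\beta(1/\varrho-\beta-\tau)}$, so that $\sqrt\beta\le\sigma_0\le2\sqrt\beta$. For $0<\sigma\le\sigma_0$, consider the *trial step*
$$\alpha_2=1,\qquad \alpha_1=\frac\sigma{\|\mathbf p^-\|}\le\frac{\sigma}{r(1-\tau)}\sqrt{\frac\tau n}.\tag{3.1}$$
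The inequality follows from $\|\mathbf p^-\|\ge g_-/\|\mathbf v\|$.

**Lemma 3.2.** *The trial step is admissible if $\alpha_1\le1$ and $\alpha_1r\omega(2)\le1$.*

*Proof.* Both $\|\mathbf{dx}\|^2$ and $\|\mathbf{ds}\|^2$ are at most $\|\mathbf q\|^2\le\sigma^2+\beta^2<1-\beta$. By (2.5), the new point is strictly feasible.

Next we estimate $v_i^2+v_iq_i$.

- If $1\le v_i\le2$, then $v_i^2+v_iq_i-1\ge(v_i^2-1)(1-\alpha_1r\omega(2))\ge0$.
- If $v_i>2$, then $v_i^2+v_iq_i\ge v_i(v_i-1)>1$.
- If $v_i<1$, then $1-v_i^2-v_iq_i\le(1-v_i)\delta_i\le\frac34\beta\delta_i$.

Therefore, (2.3) gives
$$\|(\mathbf e-\mathbf u)^+\|\le\tfrac34\beta^2+\tfrac14(\sigma^2+\beta^2)\le\beta/\varrho-\beta\tau.$$
Write $\lambda=\lambda(\alpha)$. We have $(1-u_i/\lambda)^+\le(1-u_i)^++(\lambda-1)^+$, and $\lambda-1\le\beta\tau/\sqrt n$ by (2.4) and (2.5). Hence $\|(\mathbf e-\mathbf v(\alpha)^2)^+\|\le\beta/\varrho$. In particular, $\mathbf v(\alpha)>\eta\mathbf e$, and (P₄) yields $\|\mathbf p(\alpha)^+\|\le\beta$. ∎

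### 3.2. The complexity of the algorithms

We first improve (1.2) under the assumptions of [8].

**Theorem 3.3.** *Let $p\in\mathcal P(\kappa)$, assume* (C₂), *and let $n\ge1/c^2$. With either step rule, the algorithm stops after at most $\lceil2\sqrt{\kappa n/(\beta\tau)}\,L\rceil$ iterations.*

*Proof.* Take $\sigma=\sqrt\beta$. By (3.1) and (C₂), $\alpha_1c<1/\sqrt n$, so Lemma 3.2 applies. Both rules reduce the gap at least as much as this trial step. By Lemma 3.1 and $2\sqrt\kappa/(\kappa+1)\ge1/\sqrt\kappa$,
$$1-\lambda(\alpha)\ge\frac\tau n\left(\sqrt{\frac{\beta E}\kappa}-\beta\sqrt n\right)=\left(\sqrt{1-\tau}-\sqrt{\kappa\beta\tau}\right)\sqrt{\frac{\beta\tau}{\kappa n}}.$$
Condition (C₂) gives $\kappa\beta\tau<1/8$, so the factor in parentheses on the right exceeds $1/2$. ∎

Without (C₂), this estimate does not exclude an increase of the gap caused by the positive direction. We handle it with a potential function that charges the increase to the preceding steps.

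**Theorem 3.4.** *Fix $p\in\mathcal P(\omega)$ and assume* (C₄). *For all large $n$, the greedy algorithm stops after at most $2R_n(L+1)$ iterations. If $\omega\equiv\kappa$, it stops after at most $(\Gamma+o(1))R_n(L+1)$ iterations, where*
$$\Gamma=\frac{1+1/\kappa}{4\sqrt{(1-\tau)(1/\varrho-\beta-\tau)}}.$$
*The threshold for $n$ and the term $o(1)$ are independent of the LP problem, the starting point and $\varepsilon$.*

*Proof.* Write the relevant estimate of Lemma 3.1 as $g_-\ge\gamma_n\|\mathbf p^-\|$. In both cases $\gamma_n\to\infty$ and $\gamma_n=O(\sqrt n)$. By (C₄), $C:=\varrho/(1-\varrho\tau)<2$. Define
$$\Phi=\mathbf x^T\mathbf s+C\nu\|\boldsymbol\delta\|_1.$$
By (2.5), $\mathbf x^T\mathbf s\le\Phi\le(1+o(1))\mathbf x^T\mathbf s$.

For the greedy step, put $\sigma=\alpha_1\|\mathbf p^-\|$, $G=\alpha_1g_-$ and $\lambda=\lambda(\alpha)\le2$. For large $n$, Lemma 3.2 gives $\sigma\ge\sigma_0$, so $G\ge\sigma\gamma_n\ge\sigma_0\gamma_n$. The decrease of $\Phi$, divided by $\nu$, equals
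$$H=G-g_++C\|\boldsymbol\delta\|_1-C\sum_i(\lambda-u_i)^+.$$
We claim that
$$H\ge(1-o(1))\sigma_0\gamma_n.\tag{3.2}$$

Applying (2.5) at the old and the new point gives $H\ge G-\sqrt n$. If $\alpha_1>n^{-1/4}$, then $G\ge rEn^{-1/4}$ and (3.2) follows. So assume that $\alpha_1\le n^{-1/4}$.

Let $\mathcal J=\{i\in\mathcal I_-:v_i^2+v_iq_i<1\}$. For $i\in\mathcal J$,
$$v_i^2-1<v_i|q_i|\le\alpha_1r\omega(v_i)(v_i^2-1).$$
Thus $r\omega(v_i)>n^{1/4}$, so these $v_i$ tend to infinity uniformly. Since $G=\sum_{\mathcal I_-}v_i|q_i|$, we get $|\mathcal J|=o(G)$.

For $i\in\mathcal J$, we use $(\lambda-u_i)^+\le\lambda\beta\le1$. For the other indices, we use (2.3) and $n(\lambda-1)^+\le\tau g_+$. This gives
$$\sum_i(\lambda-u_i)^+\le|\mathcal J|+\tau g_++\sum_{\mathcal I_+}(\delta_i-v_ip_i)^++\frac{\sigma^2+\beta^2}4.$$
Now $1+C\tau=C/\varrho$. Moreover, $v_ip_i/\varrho+(\delta_i-v_ip_i)^+\le\delta_i$ on $\mathcal I_+$, by (2.5) and $\varrho\ge1$. Consequently,
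$$H\ge G-\tfrac C4\sigma^2-2|\mathcal J|-1=(1-o(1))G-\tfrac C4\sigma^2.$$

If $\sigma\le\sqrt{\gamma_n}$, then $\sigma^2\le G/\sqrt{\gamma_n}$, and (3.2) holds. Suppose that $\sigma>\sqrt{\gamma_n}$. Strict feasibility of the new point gives $\mathbf q>-2\mathbf v$, and hence $\sigma^2\le2G$. Then $H\ge(1-C/2-o(1))\gamma_n^{3/2}$, and (3.2) holds again.

As $\mathbf x^T\mathbf s=\nu n/\tau$, each iteration multiplies $\Phi$ by at most $1-(1-o(1))\tau\sigma_0\gamma_n/n$. The quantity $n/(\tau\sigma_0\gamma_n)$ is at most $\frac32R_n$ for $\gamma_n=\frac23T_n$. It equals $\Gamma R_n$ for $\gamma_n=2\sqrt{\kappa E}/(\kappa+1)$. Both bounds follow. ∎

## 4. Periodic orbits and the lower bound

### 4.1. The problems and their orbits

Let $m\ge2$, $N\ge1$ and $M\ge0$ be integers. Take positive sequences of period $m$,
$$a_j=t_je^{\theta_j},\qquad b_j=t_je^{-\theta_j},$$
and put $\Delta_j=\theta_{j+1}-\theta_j$. For $U>\max_ja_j$, consider the LP problem with zero objective and the constraints
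$$\sum_{j=0}^{m-1}x_j=\sum_{j=0}^{m-1}a_j,\qquad x_j+x_{jl}=U\ \ (0\le j<m,\ 1\le l\le N),\qquad \bar x_i=1\ \ (1\le i\le M).\tag{4.1}$$
It has $n=m+mN+M$ nonnegative variables and full row rank. A nonnegative vector $\mathbf s$ is dual feasible exactly when $\sum_ls_{jl}-s_j$ is independent of $j$.

We call the variables $x_j$ *pilots*, the variables $x_{jl}$ *walls*, and the variables $\bar x_i$ *ballast*. In each iteration, some walls will sit where $|p|$ is large. They push their pilots to the boundary of the neighborhood before the gap has changed much. In the next iteration, the roles shift cyclically.

For $\lambda\in(0,1)$ and positive numbers $\bar t_i$, define strictly feasible points $(\mathbf x_k,\mathbf s_k)$ by
$$\begin{aligned}x_j&=a_{j+k},&x_{jl}&=U-a_{j+k},&\bar x_i&=1,\\ s_j&=\lambda^kb_{j+k},&s_{jl}&=\lambda^k(U+b_{j+k})/N,&\bar s_i&=\lambda^k\bar t_i^{\,2}.\end{aligned}\tag{4.2}$$
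Let $V_j=\sqrt{(U-a_j)(U+b_j)/N}$. Given $\bar\alpha\in(0,1]$, put $f(t)=(\bar\alpha\,p(t)^-+p(t)^+)/t$ and $F(t)=(p(t)^+)^2$. From now on, $\xi=0$. We call these data an *orbit* if all $V_j$ and $\bar t_i$ exceed $1$, and
$$\textstyle\sum_jt_j^2+N\sum_jV_j^2+\sum_i\bar t_i^{\,2}=n/\tau,\tag{O1}$$
$$\textstyle\sum_jF(t_j)=\beta^2,\tag{O2}$$
$$t_{j+1}(e^{\Delta_j}+\lambda e^{-\Delta_j})=t_j(2+f(t_j)),\tag{O3}$$
$$-f(V_j)=1-\lambda+\frac{a_{j+1}-a_j}{U-a_j}-\lambda\frac{b_{j+1}-b_j}{U+b_j},\tag{O4}$$
$$-f(\bar t_i)=1-\lambda.\tag{O5}$$

By (O1), the $k$th point has $\nu=\lambda^k$, and the coordinates of $\mathbf v$ are the numbers $t_j$, $V_j$ and $\bar t_i$. By (O2), it lies in $\mathcal W(\tau,\beta)$. Conditions (O3)–(O5) say that the difference of consecutive points satisfies $\Delta\mathbf x/\mathbf x+\Delta\mathbf s/\mathbf s=f(\mathbf v)$. By uniqueness in (2.1), the step $(\bar\alpha,1)$ maps each point to the next.

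We must also show that the algorithms choose this step. Let $\dot a_j$ and $\dot b_j$ be the pilot components of $\Delta\mathbf x_+$ and $\Delta\mathbf s_+$ at $k=0$. Let the weights $\pi_j$ be proportional to $-t_{j+1}F'(t_{j+1})$, with sum $1$. Define $\iota=\tau g_+/n$ and
$$A_0=\frac12\sum_j\pi_j\left(\frac{a_j}{a_{j+1}}+\frac{b_j}{\lambda b_{j+1}}\right)-1,\qquad A_+=\frac12\sum_j\pi_j\left(\frac{\dot a_j}{a_{j+1}}+\frac{\dot b_j}{\lambda b_{j+1}}\right).$$

**Lemma 4.1.** *Suppose that $p$ is negative on $(1,\infty)$, and that on $(0,1]$ it is one of the functions $2(1-t)$ and $1/t-t$. If an orbit satisfies*
$$\frac{A_+}\iota>\frac{A_0}{1-\lambda}>\frac1\lambda,\tag{4.3}$$
*then both step rules generate the sequence (4.2). In particular, $\mu_k=\lambda^k\mu_0$.*

*Proof.* By cyclic symmetry and scaling, it suffices to consider $k=0$. The function $F$ is convex, differentiable and nonincreasing. Let $\alpha$ be admissible. Then the pilots satisfy $\sum_jF(v_j(\alpha))\le\sum_jF(t_{j+1})$, so convexity gives $\sum_j\pi_jv_j(\alpha)/t_{j+1}\ge1$. By the inequality of arithmetic and geometric means,
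$$\Lambda(\alpha):=\frac12\sum_j\pi_j\left(\frac{x_j(\alpha)}{a_{j+1}}+\frac{s_j(\alpha)}{\lambda b_{j+1}}\right)\ge\sqrt{\frac{\lambda(\alpha)}\lambda}.\tag{4.4}$$

Write $\alpha=(1+u)(\bar\alpha,1)-(0,u')$. Then $u'\ge u$, because $\alpha_2\le1$. Both $\Lambda(\alpha)$ and $\lambda(\alpha)$ are affine:
$$\Lambda(\alpha)=1-A_0u-A_+u',\qquad \lambda(\alpha)=\lambda-Z,\qquad Z:=(1-\lambda)u+\iota u'.$$
Suppose that $Z\ge0$. Then $u'\ge0$, and the right-hand side of (4.4) is at least $1-Z/\lambda$. Rearranging, we obtain
$$\left(\frac{A_0}{1-\lambda}-\frac1\lambda\right)Z+\left(A_+-\frac{\iota A_0}{1-\lambda}\right)u'\le0.$$
By (4.3), $Z=u'=0$, and so $u=0$. Every other admissible step therefore gives a strictly larger gap than $(\bar\alpha,1)$. Since the gap decreases in $\alpha_1$, this proves the claim for both rules. ∎

To check (4.3), we solve (2.1) for the positive direction. Put
$$g_j=t_jp(t_j)^+,\qquad S_j=\frac{U+b_j}{U-a_j},\qquad Q_j=b_j+S_ja_j.$$
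The wall equations give $\sum_l\Delta s_{jl}=S_j\dot a_j$. By dual feasibility, $\dot b_j=S_j\dot a_j+\zeta$ for a common number $\zeta$. The pilot equations $b_j\dot a_j+a_j\dot b_j=g_j$ then yield
$$\dot a_j=\frac{g_j-a_j\zeta}{Q_j},\qquad \dot b_j=\frac{S_jg_j+b_j\zeta}{Q_j},\qquad \zeta=\frac{\sum_jg_j/Q_j}{\sum_ja_j/Q_j}>0.$$
The last formula follows from $\sum_j\dot a_j=0$. Hence
$$2A_+=\sum_j\frac{\pi_jg_j}{Q_j}\left(\frac1{a_{j+1}}+\frac{S_j}{\lambda b_{j+1}}\right)+\zeta\sum_j\frac{\pi_j}{Q_j}\left(\frac{b_j}{\lambda b_{j+1}}-\frac{a_j}{a_{j+1}}\right).\tag{4.5}$$

### 4.2. Construction of slow orbits

We start from Darvay's function $2(1-t)$ and change it at a few large arguments. For $t>1$, write $\chi_p(t)=-p(t)/(t-1/t)$.

**Proposition 4.2.** *Let $m=m_n\ge4$ be integers with $m=o(n)$, and let $h=h_n\in[1/m,1]$. Put*
$$U_0=\sqrt{\frac{(1-5\tau)n}{\tau m}},\qquad B=2(1+\beta)^3\sqrt\beta,\qquad \lambda=1-\frac{2B}{(m-2)U_0}.$$
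*For all large $n$ and every finite set $\mathcal X$, there are distinct numbers $V_0,\dots,V_{m-1},V_*\notin\mathcal X$ and values $\chi_0,\dots,\chi_{m-1},\chi_*$ with the following properties.*

1. *Uniformly in $j$ and $\mathcal X$, $V_j=(1+o(1))U_0$, and $h/2\le\chi_j<mh/2$.*
2. *$V_*\ge\sqrt n/2$ and $h\le\chi_*<2h$.*
3. *Let $p$ equal $2(1-t)$ on $(0,2]$, be negative on $(2,\infty)$, and satisfy $\chi_p(V_j)=\chi_j$ and $\chi_p(V_*)=\chi_*$. Then there are an LP problem with $n$ variables and a starting point in $\mathcal W(\tau,\beta)$ for which both rules give $\mu_k=\lambda^k\mu_0$ for all $k$.*

*Proof.* Take $N=1$, $M=n-2m$ and $\bar\alpha=(1-\lambda)/h$. We have $U_0\to\infty$ and $\bar\alpha\le m(1-\lambda)\to0$. All estimates below are uniform in $j$ and in the two parameters
$$\vartheta\in\left[\tfrac12\sqrt\beta,\ \sqrt{\beta(1+\beta)}\right],\qquad U\in[U_0,U_0+1].$$
Note that $\vartheta\le3/8$.

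*Step 1: the pilots.* Set $\theta_2=0$ and
$$\Delta_0=\vartheta,\qquad \Delta_1=\beta\vartheta,\qquad \Delta_j=-\frac{(1+\beta)\vartheta}{m-2}\quad(2\le j\le m-1).$$
Then $-(1+\beta)\vartheta\le\theta_j\le0$, which implies $\cosh\theta_j\le1+\beta$. Let $K_j=(e^{\Delta_j}+\lambda e^{-\Delta_j})/2$, so that $\sqrt\lambda\le K_j\le\cosh\Delta_j$. For $t_j\le2$, condition (O3) reads
$$t_{j+1}=\frac{1+(1-\bar\alpha)(t_j-1)^+}{K_j}.\tag{4.6}$$
Put $t_2=1/K_1$, which is less than $1$ for large $n$. Define $t_3,\dots,t_m=t_0$ and $t_{m+1}=t_1$ by (4.6).

If $K_2\ge1$, then $t_3=\dots=t_m\le1$. If $K_2<1$, then $1<t_3\le1/\sqrt\lambda$, and induction gives $t_j\le t_{j+1}\le t_j/\sqrt\lambda$ for $3\le j<m$. In both cases,
$$t_m\le\lambda^{-m/2}=1+o(1),\qquad 0\le t_{j+1}-t_j=o(1/m)\quad(3\le j<m).\tag{4.7}$$
It follows that $t_1=1/\cosh\vartheta+o(1)<1$. Thus (4.6) also holds for $j=1$, and the cycle closes.

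Write $\hat p_j=p(t_{j+1})^+$. By (4.6), $t_{j+1}\ge1/\cosh\Delta_j\ge1-\Delta_j^2/2$. Therefore,
$$\hat p_j\le\Delta_j^2,\qquad \sum_{j\ge1}\hat p_j\le0.65\,\vartheta^2,\qquad \hat p_0\ge\frac{\vartheta^2}{1+\vartheta^2/2}-o(1)\ge0.93\,\vartheta^2.\tag{4.8}$$
At the left endpoint of the range of $\vartheta$, we have $\sum_j\hat p_j<\beta$. At the right endpoint, $\hat p_0>\beta$. By continuity, some $\vartheta$ satisfies (O2). Fix this value, which does not depend on $U$.

*Step 2: the walls.* Let
$$d_j=U_0\left(\frac{a_{j+1}-a_j}{U-a_j}-\lambda\frac{b_{j+1}-b_j}{U+b_j}\right).$$
Condition (O4) holds exactly when $\chi_p(V_j)$ equals
$$\chi_j:=\frac{h}{1-V_j^{-2}}\left(1+\frac{(m-2)d_j}{2B}\right).\tag{4.9}$$
Clearly, $V_j=(1+o(1))U_0$.

Put $w_j=a_j-b_j=2t_j\sinh\theta_j$ and $B'=2(1+\beta)^2\vartheta\le B/\sqrt{1+\beta}$. All $w_j$ lie in $[-B'-o(1),0]$, so
$$d_j=w_{j+1}-w_j+o(1)\le B'+o(1).$$
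Since $B'/B$ is bounded away from $1$ and $m-2\ge m/2$, formula (4.9) gives $\chi_j<mh/2$ for large $n$.

For $\chi_j\ge h/2$, it suffices to show that $d_j\ge-B/(m-2)$. The differences
$$w_1-w_0=2t_0\sinh((1+\beta)\vartheta)-2t_1\sinh(\beta\vartheta),\qquad w_2-w_1=2t_1\sinh(\beta\vartheta)$$
are bounded below by a positive constant, because $t_0>0.9$ and $0.9<t_1<1$. Hence $d_0,d_1>0$.

Let $2\le j<m$. Then $b_{j+1}\ge b_j$. For $j\ge3$, this follows from (4.7) and $\Delta_j<0$. For $j=2$, it follows from $b_3\ge e^{|\Delta_2|}/\cosh\Delta_2\ge1>b_2$. Consequently,
$$d_j\ge\frac{U_0}{U-a_j}(w_{j+1}-w_j).$$
Using (4.7) for $j\ge3$, and $\theta_2=0$ for $j=2$, we get
$$|w_{j+1}-w_j|\le2t_{j+1}(1+\beta)|\Delta_j|+2|t_{j+1}-t_j|\,|\sinh\theta_j|\le\frac{B'+o(1)}{m-2}.$$
Thus $d_j\ge-B/(m-2)$ for large $n$.

*Step 3: the ballast.* Set $M-1$ of the numbers $\bar t_i$ equal to $2/(2-h)\in(1,2]$. At this argument $-p(t)/t=h$, so (O5) holds. Define the remaining number, $V_*$, by (O1). Since $\sum_jV_j^2=n/\tau-5n+o(n)$ and $\sum_jt_j^2=o(n)$, we have $V_*^2\ge n-o(n)$. Condition (O5) holds at $V_*$ with $\chi_*=h/(1-V_*^{-2})$.

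*Step 4: distinct arguments.* The numbers $\theta_2,\dots,\theta_m$ are distinct. Also, $t_1$ is smaller than the other $t_j$, which are at least $1/\cosh(9\vartheta/16)$. So the $m$ pairs $(a_j,b_j)$ are distinct, and the $V_j^2=(U-a_j)(U+b_j)$ are distinct monic quadratic polynomials in $U$. The polynomial $V_*^2$ has leading coefficient $-m$. Hence, for all but finitely many $U$, the $m+1$ arguments are distinct and avoid $\mathcal X$. Fix such a $U$. We now have an orbit.

*Step 5: the step-lengths.* Here $\pi_j=t_{j+1}\hat p_j/g_+$, and $g_+\le1$ by (4.8). As $\lambda<1$,
$$g_+A_0\ge\sum_j\hat p_j\,(t_j\cosh\Delta_j-t_{j+1}).$$
Since $t_0\cosh\vartheta\ge1$, the term with $j=0$ is at least $\hat p_0^2/2\ge0.43\,\vartheta^4$. Every other term is at least $-\hat p_j\vartheta^2/2$. By (4.8), $A_0\ge\vartheta^4/10$. Also, $A_0$ is bounded above, because all $a_j$ and $b_j$ lie in $[1/2,2]$.

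The second sum in (4.5) is at least
$$\frac2{g_+}\sum_j\hat p_j\frac{t_j}{Q_j}\sinh\Delta_j,\qquad\text{where}\quad 2\le Q_j/t_j\le2.3.$$
The summand with $j=0$ is at least $0.4\,\vartheta^3$. The negative summands have total absolute value at most $\frac12(m-2)\Delta_2^2\sinh|\Delta_2|\le0.2\,\vartheta^3$. So this sum is positive.

The first sum in (4.5) has nonnegative terms. Its term with $j=1$ is bounded away from zero, because $t_1$ and $t_2$ are both bounded away from $1$. Hence $A_+$ is bounded away from zero.

Therefore, $A_+/\iota$ is at least of order $n$, while $A_0/(1-\lambda)$ has order $\sqrt{mn}=o(n)$ and tends to infinity. Thus (4.3) holds for large $n$, and Lemma 4.1 completes the proof. ∎

### 4.3. The matching lower bound

**Theorem 4.3.** *Fix $\beta,\tau\le1/8$ and an envelope $\omega\ge4$. There is a $C^\infty$ function $p\in\mathcal P(\omega)$, with $r=1/2$ and $\varrho=1+\beta$, that has the following property. For every large $n$, there are an LP problem with $n$ variables and a starting point in $\mathcal W(\tau,\beta)$ on which both step rules need at least $R_nL/42$ iterations, for every $\varepsilon>0$.*

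*Proof.* Apply Proposition 4.2 with $h=1$ and
$$m=\max\{4,\lfloor(1-6\tau)\kappa_n\rfloor\}\ge\kappa_n/5.$$
We have $m\le\omega(V_j)$ for large $n$. This is clear if $m=4$. Otherwise, $U_0^2\ge\frac{1-5\tau}{1-6\tau}T_n^2$, so $V_j\ge T_n$ and $\omega(V_j)\ge\kappa_n\ge m$. Hence the value prescribed at each argument $V$, including $V_*$, lies in $[1/2,\omega(V)/2)$.

Treat the large values of $n$ in increasing order, and let $\mathcal X$ be the set of arguments already used. The smallest argument used for $n$ tends to infinity. Thus all arguments together form a subset of $(3,\infty)$ with no finite accumulation point.

For $p(t)=2(1-t)$, we have $\chi_p(t)=2t/(t+1)\in[1,2)$. Around each argument, use a smooth bump function to form a convex combination of this function and the prescribed value. If the supports are disjoint and small enough, the resulting $p$ is smooth, takes all prescribed values, and satisfies $1/2\le\chi_p\le\omega/2$. Conditions (P₁) and (P₄) hold with $\varrho=1+\beta$ and $\eta=(1-\beta)/(1+\beta)$.

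Finally,
$$1-\lambda=\frac{4(1+\beta)^3}{\sqrt{1-5\tau}}\cdot\frac{\sqrt m}{m-2}\sqrt{\frac{\beta\tau}n}\le9.31\cdot\frac{2\sqrt5}{R_n}<\frac{41.7}{R_n}.\tag{4.10}$$
The number of iterations is at least $L/\log(1/\lambda)$, which is at least $R_nL/42$ for large $n$. ∎

This function satisfies (C₄), as well as (C₁) and (C₃) of [8]. So Theorem 4.3 matches Theorem 3.4, and it matches Theorem 3.3 whenever (C₂) holds.

**Remark 2.** Let $\omega\equiv\kappa$. By (4.10), the factor $1/42$ can be replaced by
$$\frac{(m-2)\sqrt{1-5\tau}}{4(1+\beta)^3\sqrt{m\kappa}}-o(1).$$
Let $n\to\infty$ first, and then $\kappa\to\infty$ and $\beta,\tau\to0$. This factor tends to $1/4$, and so does $\Gamma$ for $\varrho=1+\beta$. In this limit, Theorem 3.4 has the optimal leading constant.

## 5. Consequences for special classes and functions

### 5.1. The limits of the function class

Table 1 evaluates (2.2) for some envelopes. Each entry is both an upper bound for every member of $\mathcal P(\omega)$ that satisfies (C₄), and a lower bound for one such member.

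| $\omega(t)$ | Worst-case number of greedy iterations |
|---|---|
| $\kappa\ge4$ | $\Theta(\sqrt{\kappa n}\,L)$ |
| $4(1+\log t)$ | $\Theta(\sqrt{n\log n}\,L)$ |
| $4t$ | $\Theta(n^{2/3}L)$ |
| $4t^\gamma$, $\gamma>0$ | $\Theta(n^{(1+\gamma)/(2+\gamma)}L)$ |
| $4e^t$ | $\Theta(nL/\log n)$ |

TABLE 1. *Exact orders for fixed $\beta$ and $\tau$, large $n$, and $L\ge1$.*

The function $1-t^2$ of Kheirfam and Haghighi [11] is not covered by [8], but it belongs to $\mathcal P(4t)$. It therefore has an $O(n^{2/3}L)$ bound with the greedy rule. We do not claim that this bound is tight for that particular function.

In the AET technique, a transformation $\varphi$ generates $p(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$. The next result shows that (P₂) and (P₃) are best possible as growth conditions, even for smooth transformations.

**Corollary 5.1.** *Fix $\beta,\tau\le1/8$ and an unbounded envelope $\omega$. Replace $c$ by $c\,\omega(t)$ in* (P₂), *or replace $r$ by $r/\omega(t)$ in* (P₃), *and keep the other three conditions. In either case, the enlarged class contains a function for which neither step rule has an $O(\sqrt nL)$ iteration bound. This function is generated by a $C^\infty$ transformation $\varphi$ with $\varphi'>0$.*

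*Proof.* For (P₂), apply Theorem 4.3 to $4\omega$. Here $\kappa_n\to\infty$, so $R_n/\sqrt n\to\infty$.

For (P₃), repeat that proof with the same $m$, but with $h=4/m$. Now $T_n=o(\sqrt n)$, so $m\le4\omega(V)$ at every prescribed argument $V$, including $V_*$. The prescribed values lie in $[2/m,2)\subset[1/(2\omega(V)),2)$. The interpolation therefore gives $1/(4\omega)\le\chi_p\le2$. The rate $\lambda$ is unchanged.

In both cases, define $\varphi(u)=\sqrt u-1$ on $(0,4]$, and
$$\varphi(u)=\exp\left(-\int_4^u\frac{dw}{\sqrt w\,p(\sqrt w)}\right)\qquad(u>1).$$
The two formulas agree on $(1,4]$. Thus $\varphi$ is smooth and $\varphi'>0$, and differentiation shows that it generates $p$. ∎

### 5.2. A function with a jump discontinuity

The functions constructed above oscillate. The same mechanism also occurs for the monotone function
$$p_5(t)=\begin{cases}1/t-t,&t\le1/\sqrt\tau,\\ 2(1-t),&t>1/\sqrt\tau,\end{cases}$$
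which had the smallest average iteration count in [8, Table 2]. In the following example, every wall crosses the jump in every iteration.

**Theorem 5.2.** *Fix $\beta,\tau\le1/8$, and let $\hat t\in(0,1)$ solve $1/\hat t-\hat t=\beta/\sqrt2$. For every large even $n$, there are an LP problem with $n$ variables, whose primal feasible set is a segment, and a starting point in $\mathcal W(\tau,\beta)$, for which both rules with $p=p_5$ give $\mu_k=\lambda^k\mu_0$ for all $k$. Here*
$$1-\lambda=(1+o(1))\,\frac{3+\sqrt\tau}{1-\sqrt\tau}\sqrt{\frac{8\tau(1-\hat t^2)}n}.$$

*Proof.* Take $m=2$, $M=0$, $n=2N+2$ and $\theta_1=-\theta_0=\vartheta/2$. For $t_0,t_1<1$, conditions (O2) and (O3) are equivalent to
$$\begin{aligned}F(t_0)+F(t_1)&=\beta^2,\\ t_0^2-t_1^2&=2t_0t_1(1-\lambda)\sinh\vartheta,\\ 2+t_0^2+t_1^2&=2t_0t_1(1+\lambda)\cosh\vartheta.\end{aligned}$$
At $\lambda=1$, a solution is $t_0=t_1=\hat t$ and $\vartheta=\hat\vartheta>0$, where $\cosh\hat\vartheta=(1+\hat t^2)/(2\hat t^2)$. The Jacobian in $(t_0,t_1,\vartheta)$ is block triangular there. It is nonsingular, because $F'(\hat t)\ne0$ and $\sinh\hat\vartheta\ne0$. By the implicit function theorem, there is a smooth solution for $\lambda$ near $1$.

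Let $U_0=\sqrt{N/\tau}$ and $\lambda=1-\ell/U_0$, where $\ell$ ranges over a compact subinterval of $(0,\infty)$. Put $Y=2\hat t\sinh(\hat\vartheta/2)=\sqrt{1-\hat t^2}$. The numbers $w_j=a_j-b_j$ satisfy
$$w_0=-Y+O(1/U_0),\qquad w_1=Y+O(1/U_0).$$
Condition (O1) reads $2U^2-(w_0+w_1)U=2U_0^2+2/\tau$. Its positive root is continuous in $\ell$ and satisfies $U^2=U_0^2+O(1)$. Hence
$$\tau V_j^2=1-w_j/U_0+O(U_0^{-2}),$$
and so $V_0>1/\sqrt\tau>V_1$.

It follows that $-p_5(V_0)/V_0\to h_+=2(1-\sqrt\tau)$ and $-p_5(V_1)/V_1\to h_-=1-\tau$. The two equations (O4) become
$$\bar\alpha U_0=\frac{\ell+2Y}{h_+}+o(1),\qquad \bar\alpha U_0=\frac{\ell-2Y}{h_-}+o(1).$$
The error terms are continuous and uniform in $\ell$, and they do not depend on $\bar\alpha$. Since $h_+>h_-$, the intermediate value theorem gives a common solution with $0<\bar\alpha<1$ and
$$\ell=2Y\frac{h_++h_-}{h_+-h_-}+o(1)=2Y\frac{3+\sqrt\tau}{1-\sqrt\tau}+o(1).$$
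This is an orbit with the stated rate.

As $n\to\infty$, we have $\pi_j\to1/2$ and $A_0\to\cosh\hat\vartheta-1>0$. In (4.5), $Q_0$ and $Q_1$ have the same limit and $\zeta$ is bounded. The two terms of the second sum cancel in the limit, while the first sum has a positive limit. Since $\iota=O(1/n)$ and $1-\lambda$ has order $n^{-1/2}$, condition (4.3) holds for large $n$. Lemma 4.1 completes the proof. ∎

For the tested parameters $\beta=\tau=1/8$, the theorem gives $1-\lambda\approx1.51/\sqrt n$.

## 6. Conclusion

In this paper, we determined how far the complexity result of E.-Nagy and Varga can be improved over their whole function class. For $\kappa\ge4$, large $n$ and the stated parameter conditions, the exact order is $\sqrt{\kappa n/(\beta\tau)}\,L$. For the greedy rule, the same formula holds for every envelope $\omega\ge4$, with $\omega(T_n)$ in place of $\kappa$. Neither (P₂) nor (P₃) can be relaxed by an unbounded envelope. An $O(\sqrt nL)$ theorem that allows faster or slower growth therefore needs an additional assumption on the shape of $p$, and smoothness is not enough.

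Two questions are not settled here. For the plane search without (C₂), or with an unbounded envelope, we proved only the lower bound. Also, our orbits start on the boundary of the neighborhood, and we do not know whether the same rates can occur from a starting point on the central path.
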